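# The Asymptotically Exact Error of Regularized Nyström Sampling on Delocalized Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of the Nyström method depends on the distribution from which its $l$ columns are drawn, but upper bounds on the error cannot tell us which distribution is better. We show that the error is predicted by an explicit semidefinite program in the $n\times n$ input matrix, the distribution and $l$. Suppose that the columns are delocalized, meaning that a fourth-moment parameter is $o(l/\log n)$, and that the predicted error is at most a constant multiple of the ridge parameter. Then the spectral error of the ridge-regularized method is $1+o(1)$ times the prediction, in probability. This holds for independent draws from any fixed distribution, and for uniform sampling without replacement when $l=o(n)$. For the unregularized method on delocalized matrices, we show that sampling by ridge leverage scores meets the guarantee of a Gaussian sketch, leading constant included. Both results follow from a two-sided estimate for the smallest eigenvalue of a sum of random rank-one matrices, in which the logarithm of the dimension multiplies only the fourth moment.

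## 1 Introduction

Kernel matrices in large-scale learning are often too big to form. The Nyström method replaces such a matrix by an approximation built from $l$ of its $n$ columns (Williams and Seeger, 2000). The user must decide how to draw those columns.

Kumar, Mohri and Talwalkar (2009) compared uniform, diagonal and column-norm sampling experimentally. Uniform sampling came first, often by a few percentage points, and sampling without replacement added a few more. They also proved an upper bound for uniform sampling without replacement. Later analyses use coherence or ridge leverage scores (Gittens, 2011; Bach, 2013; El Alaoui and Mahoney, 2015; Musco and Musco, 2017). They require about $N\log N$ columns, where $N$ is an effective dimension. Guarantees of this kind cannot resolve the differences seen in experiments. Precise results exist for Gaussian and related random embeddings (Dereziński et al., 2020; Epperly and Webber, 2026), but they use distributional properties that a set of columns does not have.

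This paper determines the error of column sampling to first order. Our assumption is delocalization: a fourth-moment parameter $\kappa$, which never exceeds $N$, must be $o(l/\log n)$. We obtain three results.

* The spectral error of the regularized method is asymptotically the value of a semidefinite program, whenever that value is at most a constant multiple of the ridge (Theorem 2). For uniform sampling without replacement, this transfers to the unregularized method when the matrix has a sufficiently large spectral floor (Corollary 3).
* The unregularized method obeys the bound known for Gaussian sketches, with $N$ as the effective dimension (Corollary 2). In particular, $(1+o(1))k$ columns drawn by leverage scores recover a delocalized matrix of rank $k$.
* For any symmetric $A$ and any finitely supported random vector $z$ with $\mathbb E zz^\top\preceq I$, we locate $\lambda_{\min}(A+\frac1l\sum_j z_jz_j^\top)$ from both sides. The errors depend only on $\kappa/l$, the confidence level and the logarithm of the dimension (Theorem 1).

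A special case of the last result is the following. If $\mathbb E zz^\top=I_r$, $\|z\|^2=r\le l$ and $\mathbb E\langle z,u\rangle^4\le\kappa$ for unit $u$, then with probability at least $1-\delta$,

$$
\lambda_{\min}\Big(\frac1l\sum_{j=1}^l z_jz_j^\top\Big)\ \ge\ \Big(1-\sqrt{r/l}\Big)^2-\sqrt{\frac{2\kappa\log(2r/\delta)}{l}} .
$$

The first term is the edge of Bai and Yin (1993), here without independent coordinates. Matrix Chernoff bounds need $l\gtrsim r\log r$ (Rudelson, 1999; Tropp, 2012), and the bound of Oliveira (2016) needs $l\gtrsim\kappa r$. Ours needs $l\gtrsim r+\kappa\log r$. Chafaï and Tikhomirov (2018) reach the edge for isotropic vectors without fourth moments, but they assume uniformly integrable marginals, whereas our $\kappa$ may be nearly $r/\log r$. The sharp inequalities of Bandeira et al. (2023) and Brailovskaya and van Handel (2024) concern Gaussian sums or small summands. They do not locate the edge when $l$ is proportional to $r$ and $\|z\|^2=r$.

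Our prediction has the form of Lehner's (1999) variational formula for the edge of a free operator, although no free probability is used below. The lower bound combines that formula with the trace exponential method and the barrier updates of Batson et al. (2012) and Srivastava and Vershynin (2013). Potentials inspired by free probability also appear in recent work on derandomization and discrepancy (Wang et al., 2026; Kathuria, 2026). The upper bound adapts the leave-one-out argument of Silverstein and Bai (1995).

Section 2 fixes notation. Section 3 describes the sampling methods, the delocalization parameter and the predicted error. Section 4 proves the bounds and examines their sharpness.

## 2 Preliminaries

Let $G\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD) of rank $r\ge1$. Write $G=X^\top X$, where $X\in\mathbb R^{r\times n}$ has columns $x_1,\dots,x_n$, and let $\Sigma=XX^\top\succ0$. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order.

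Let $p$ be a distribution on $\{1,\dots,n\}$ with all $p_i>0$, and let $i_1,\dots,i_l$ be the sampled indices. The $n\times l$ matrix $C$ holds the sampled columns of $G$, and $W$ is the corresponding $l\times l$ submatrix. The Nyström approximation and its ridge-regularized form (El Alaoui and Mahoney, 2015) are

$$
\tilde G=CW^+C^\top,\qquad 
\tilde G_\lambda=C\big(W+\lambda l\operatorname{diag}(p_{i_1},\dots,p_{i_l})\big)^{-1}C^\top ,\quad\lambda>0 .
$$

With $\hat\Sigma=\frac1l\sum_j x_{i_j}x_{i_j}^\top/p_{i_j}$, we have $G-\tilde G_\lambda=\lambda X^\top(\hat\Sigma+\lambda I)^{-1}X$. We measure accuracy by

$$
\alpha=\frac{\lambda}{\|G-\tilde G_\lambda\|}=\max\{t:\ t\Sigma\preceq\lambda I+\hat\Sigma\}. \tag{1}
$$

## 3 Comparison of Sampling Methods

### 3.1 Description of Sampling Methods

We consider two schemes.

* *With replacement:* the indices are drawn independently from $p$. This includes uniform sampling, diagonal sampling ($p_i\propto G_{ii}$) and column-norm sampling ($p_i\propto\sum_jG_{ij}^2$).
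* *Without replacement:* $p$ is uniform, $l\le n/2$, and the indices form a uniformly random $l$-subset.

For $\lambda\ge0$, let $P=X^\top(\Sigma+\lambda I)^{-1}X$. This equals $G(G+\lambda I)^{-1}$ when $\lambda>0$, and its diagonal entries are the ridge leverage scores. Define

$$
z_i=\frac{(\Sigma+\lambda I)^{-1/2}x_i}{\sqrt{p_i}},\qquad 
\Pi=\sum_ip_iz_iz_i^\top=\Sigma(\Sigma+\lambda I)^{-1}\preceq I . \tag{2}
$$

### 3.2 Delocalization

The two parameters of the analysis are

$$
N=\max_i\|z_i\|^2=\max_i\frac{P_{ii}}{p_i},\qquad 
\kappa=\max_{\|u\|=1}\sum_ip_i\langle z_i,u\rangle^4 .
$$

The first is the usual effective dimension. It equals $\operatorname{tr}P$ when $p_i\propto P_{ii}$. The second is large when some direction is visible only in a few columns. Since $\Pi\preceq I$, we always have $\kappa\le N$. A sequence of instances with $n\to\infty$ is *delocalized* if $\kappa\log n=o(l)$.

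**Proposition 1.** *Let $p$ be uniform.*

*(a) For every $G$, $\ \kappa\le 2n\big(\max_iP_{ii}^2+\max_{i\ne j}|P_{ij}|\big)$.*

*(b) Let $G$ be the matrix of the RBF kernel $\exp(-\|x-x'\|^2/2s^2)$ on $\{\pm1\}^d$, with $s^2\ge3$. Let $\lambda>0$ and $q_0=\lfloor d/81\rfloor$. If $N\le\frac12\binom d{q_0}$, then $\kappa\le4\sqrt N$.*

Suppose that $N=O(l)$. By (a), delocalization holds if $l=o(n/\log n)$ and the off-diagonal entries of $P$ are $o(1/\log n)$ times its largest diagonal entry. In (b), it holds once $l/d^2\to\infty$, and $l$ may be exponential in $d$.

*Proof.* (a) By duality, $\sqrt{\kappa/n}=\|P^{1/2}\|_{2\to4}^2=\|P\|_{4/3\to4}$. The diagonal part of $P$ contributes at most $\max_iP_{ii}$ to this norm. The off-diagonal part has spectral norm at most $1$, so by the Riesz–Thorin theorem it contributes at most $(\max_{i\ne j}|P_{ij}|)^{1/2}$.

(b) The Walsh functions of degree $q$ are eigenvectors of $G$, with eigenvalues $\omega_q$ satisfying $\omega_{q+1}/\omega_q=\tanh(1/s^2)\le1/3$. Put $\pi_q=\omega_q/(\omega_q+\lambda)$, so that $N=\sum_q\binom dq\pi_q$. The inequality $\|f\|_4^2\le\sum_J3^{|J|}\hat f(J)^2$ of Bonami (1970) gives $\kappa\le\max_q9^q\pi_q^2$.

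For $q\le q_0$ we have $81^q\le\binom dq$, and hence $9^q\pi_q^2\le(\binom dq\pi_q)^{1/2}\le\sqrt N$. The hypothesis gives $\pi_{q_0}\le1/2$. For $q>q_0$ it follows that $\pi_q\le\omega_q/\lambda\le2\cdot3^{q_0-q}\pi_{q_0}$, so $9^q\pi_q^2\le4\sqrt N$. ∎

### 3.3 Predicted Error

For $\lambda>0$, the predicted accuracy is

$$
\alpha^*=\sup\Big\{t:\ t\Sigma+Y\ \preceq\ \lambda I+\sum_{i=1}^n\frac{lp_i}{lp_i+x_i^\top Y^{-1}x_i}\,x_ix_i^\top\ \text{ for some }Y\succ0\Big\}, \tag{3}
$$

and the predicted error is $e^*=\lambda/\alpha^*$. Comparing (3) with (1), the sample is replaced by the full set of columns. Each column is discounted according to its expected count $lp_i$, and a matrix $Y$ is paid to keep the discounts small.

Problem (3) is a semidefinite program. Indeed, with $y=x_i/\sqrt{lp_i}$, a scalar $\psi$ is at most the $i$th coefficient in (3) exactly when

$$
\begin{pmatrix}Y+yy^\top&y\\ y^\top&1-\psi\end{pmatrix}\succeq0 .
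$$

If $l>N$, the choice $Y=(\sqrt{N/l}-N/l)(\Sigma+\lambda I)$ shows that $\alpha^*\ge(1-\sqrt{N/l})^2$. If $\lambda\le\|G\|$, then $\alpha^*\le2$, because the right side of the constraint is at most $\lambda I+\Sigma$.

## 4 Exact Nyström Bound

We first recall the tools that we need (Section 4.1). We then prove a two-sided bound for sampled matrix products (Section 4.2) and apply it to the Nyström method (Section 4.3).

### 4.1 Concentration Tools for Sampling

Let $\mathcal P$ be a Poisson process with finite intensity measure $\nu$, and write $D_yf=f(\mathcal P+\delta_y)-f(\mathcal P)$. For integrable $g$ and square-integrable $f$, the Mecke formula and the Poincaré inequality state that

$$
\mathbb E\sum_{y\in\mathcal P}g(\mathcal P,y)=\int\mathbb E\,g(\mathcal P+\delta_y,y)\,d\nu(y),\qquad 
\operatorname{Var}f\le\mathbb E\int(D_yf)^2\,d\nu(y)
$$

(Last and Penrose, 2017). We also use three classical facts.

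* A continuous convex function of a sum of vectors has no larger expectation under uniform sampling without replacement than with replacement (Hoeffding, 1963; Gross and Nesme, 2010).
* A Poisson or binomial variable with integer mean $l$ has median $l$.
* The function $\operatorname{tr}\exp$ is convex and monotone on symmetric matrices, and $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ (Golden–Thompson).

### 4.2 Concentration Bound for Matrix Multiplication

In this subsection, $z_1,\dots,z_n\in\mathbb R^r$ are arbitrary vectors with $\Pi=\sum_ip_iz_iz_i^\top\preceq I$, and $\kappa$ is defined as in Section 3.2. Let $\hat\Pi=\frac1l\sum_jz_{i_j}z_{i_j}^\top$ be the sampled product. For $Y\succ0$ and symmetric $A$, define

$$
H(Y)=\sum_i\frac{p_i\,z_iz_i^\top}{1+z_i^\top Y^{-1}z_i/l},\qquad 
\Lambda(A)=\sup_{Y\succ0}\lambda_{\min}\big(A+H(Y)-Y\big).
$$

For $\delta\in(0,1)$, set

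$$
\eta_-=\sqrt{\frac{2\kappa\log(2r/\delta)}l},\qquad 
\eta_+=6\Big(\frac\kappa l\Big)^{1/5}+\sqrt{\frac{3\kappa}{l\delta}}+\chi , \tag{4}
$$

where $\chi=0$ with replacement and $\chi=l/n$ without replacement.

**Theorem 1.** *Under either scheme of Section 3.1, and for every symmetric $A$, each of the inequalities*

$$
\Lambda(A)-\eta_-\ \le\ \lambda_{\min}(A+\hat\Pi)\ \le\ \Lambda(A)+\eta_+
$$

*holds with probability at least $1-\delta$.*

Neither $\|A\|$ nor $\max_i\|z_i\|$ appears in the error terms.

**Corollary 1.** *If $\Pi=I_r$ and $\|z_i\|^2\le N$ for all $i$, then*

$$
\big(1-\sqrt{N/l}\big)_+^2\ \le\ \Lambda(0)\ \le\ \big(1-\sqrt{r/l}\big)_+^2 .
$$

*In particular, if $\|z_i\|^2=r$ for all $i$, Theorem 1 locates $\lambda_{\min}(\hat\Pi)$ at the Bai–Yin edge.*

*Proof.* The choice $Y=sI$ gives $\Lambda(0)\ge\frac s{s+N/l}-s$, and we optimize over $s>0$. For the upper bound, suppose that $aI\preceq H(Y)-Y$, and let $T=\operatorname{tr}Y^{-1}$. Taking the trace against $Y^{-1}$ and using Jensen's inequality gives $aT\le\frac T{1+T/l}-r$. We then maximize the resulting bound on $a$ over $T>0$. ∎

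The proof of Theorem 1 has three steps. For a Poisson sample, we bound a Laplace transform and then an expectation. The last step returns to a sample of fixed size.

We may assume that $\kappa>0$. Let $\nu$ put mass $lp_i$ at $z_i/\sqrt l$, and write $\psi_y(Y)=(1+y^\top Y^{-1}y)^{-1}$. Then

$$
\int yy^\top d\nu=\Pi,\qquad H(Y)=\int\psi_y(Y)\,yy^\top d\nu,\qquad 
\sigma^2:=\max_{\|u\|=1}\int\langle y,u\rangle^4d\nu=\frac\kappa l .
$$

Let $\mathcal P$ be a Poisson process with intensity $\nu$, and let $M=A+\sum_{y\in\mathcal P}yy^\top$. The first two steps hold for any finitely supported $\nu$ with $\Pi\preceq I$. We will use the elementary bounds

$$
0\preceq H(Y)\preceq\Pi,\qquad H(cY)\succeq cH(Y)\quad(0<c\le1), \tag{5}
$$

$$
\int(y^\top Uy)(y^\top Vy)\,d\nu\le\sigma^2\operatorname{tr}U\operatorname{tr}V\quad(U,V\succeq0). \tag{6}
$$

Inequality (6) follows by diagonalizing $U$ and $V$ and applying Cauchy–Schwarz.

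**Bound on Laplace Transform**

We show that for every $\theta>0$,

$$
\mathbb E\operatorname{tr}e^{-\theta M}\le r\exp\big(\theta^2\sigma^2/2-\theta\Lambda(A)\big). \tag{7}
$$

Fix $\xi>0$. For $t\in[0,1]$ and symmetric $Q$, define

$$
K(t,Q,Y)=Q+tH(Y)-Y-\xi(\operatorname{tr}Y^{-1})I,\qquad 
\Phi(t,Q)=\min_{Y\succ0}\operatorname{tr}e^{-\theta K(t,Q,Y)} .
$$

Here $Q$ is the sum observed so far and $t$ is the time remaining. The minimum is attained, since $\lambda_{\min}(K)\to-\infty$ when $\|Y\|$ or $\operatorname{tr}Y^{-1}$ tends to infinity.

Fix $(t,Q)$ and a minimizer $Y$. Write $K$, $\Phi$ and $\psi_y$ for the values at this point, and put

$$
Z=Y^{-1},\qquad \rho=e^{-\theta K}/\Phi,\qquad h(y)=y^\top\rho y .
$$

Note that $\operatorname{tr}\rho=1$. The derivative of $\psi_x$ in a symmetric direction $E$ is $\psi_x^2\,x^\top ZEZx$. Stationarity in $Y$ therefore reads

$$
\rho=t\int\psi_x^2\,h(x)\,Zxx^\top Z\,d\nu(x)+\xi Z^2 . \tag{8}
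$$

When a vector $y$ arrives, we test $\Phi(t,Q+yy^\top)$ at $Y+yy^\top$. The two new terms $yy^\top$ in $K$ cancel. By the Sherman–Morrison formula, $(Y+yy^\top)^{-1}=Z-\psi_yZyy^\top Z$. Convexity of $q\mapsto1/(1+q)$ then gives

$$
\psi_x(Y+yy^\top)-\psi_x\ge\psi_x^2\,\psi_y\,(x^\top Zy)^2 .
$$

Consequently $K(t,Q+yy^\top,Y+yy^\top)\succeq K+B_y$, where

$$
B_y=\psi_y\Big(t\int\psi_x^2\,(x^\top Zy)^2\,xx^\top d\nu(x)+\xi\|Zy\|^2I\Big)\succeq0 .
$$

Thus the rank-one increment $yy^\top$ has been traded for an average over all vectors. By (8) and (6), respectively,

$$
\operatorname{tr}(\rho B_y)=\psi_yh(y),\qquad \|B_y\|\le\psi_y\|Zy\|^2(t\sigma^2+\xi).
$$

The matrix $Z$ may be large, but (8) controls exactly the combination that we need:

$$
\begin{aligned}
\int\|B_y\|\operatorname{tr}(\rho B_y)\,d\nu
&\le\sigma^2\,t\int\psi_y^2h(y)\|Zy\|^2d\nu+\xi\int h(y)\|Zy\|^2d\nu\\
&\le\sigma^2(1-\xi\operatorname{tr}Z^2)+\sigma^2\xi\operatorname{tr}Z^2=\sigma^2 .
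\end{aligned}
$$

In the second line, the first term comes from the trace of (8) and the second from (6).

We have $e^{-\theta B}\preceq I-\theta B+\frac{\theta^2}2\|B\|B$ for $B\succeq0$, and $\int\psi_yh(y)\,d\nu=\operatorname{tr}(\rho H(Y))$. Monotonicity and the Golden–Thompson inequality now give

$$
\int\big[\Phi(t,Q+yy^\top)-\Phi\big]d\nu(y)\le\Phi\Big(-\theta\operatorname{tr}(\rho H(Y))+\frac{\theta^2\sigma^2}2\Big). \tag{9}
$$

By (5), $\log\Phi(\cdot,Q)$ is $\theta$-Lipschitz. The objective with $Y$ held fixed touches $\Phi(\cdot,Q)$ from above at $t$. At every $t\in(0,1)$ where $\Phi(\cdot,Q)$ is differentiable, we therefore have

$$
\partial_t\Phi=-\theta\,\Phi\operatorname{tr}(\rho H(Y)). \tag{10}
$$

Let the points of $\mathcal P$ arrive at independent uniform times in $[0,1]$. Let $M_s$ be $A$ plus the terms that have arrived by time $s$, and put $\phi(s)=\mathbb E\,\Phi(1-s,M_s)$.

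The matrix $M_s$ ranges over a fixed countable set, on which $\Phi\le\Phi(0,A)$. Expanding $\phi$ according to the number of arrivals shows that it is Lipschitz and can be differentiated term by term for almost every $s$. At such $s$, (9) and (10) give

$$
\phi'(s)=\mathbb E\Big[-\partial_t\Phi+\int\big[\Phi(1-s,M_s+yy^\top)-\Phi\big]d\nu(y)\Big]\le\frac{\theta^2\sigma^2}2\,\phi(s).
$$

Since $K(0,M,Y)\preceq M$, it follows that

$$
\mathbb E\operatorname{tr}e^{-\theta M}\le\phi(1)\le e^{\theta^2\sigma^2/2}\,\Phi(1,A).
$$

For any fixed $Y\succ0$,

$$
\Phi(1,A)\le r\exp\big(-\theta\lambda_{\min}(A+H(Y)-Y)+\theta\xi\operatorname{tr}Y^{-1}\big).
$$

Letting $\xi\to0$ and then optimizing over $Y$ proves (7).

**Bound on Expectation**

Let $F=\lambda_{\min}(M)$. We show that

$$
\operatorname{Var}F\le\sigma^2,\qquad \mathbb EF\le\Lambda(A)+4\sigma^{2/5}. \tag{11}
$$

If $u$ is a unit eigenvector of $M$ for $F$, then $\Delta_y:=D_yF$ lies in $[0,\langle y,u\rangle^2]$. Hence $\int\Delta_y^2\,d\nu\le\sigma^2$, and the Poincaré inequality gives the variance bound.

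For the expectation, we construct a matrix $Y$ from the random matrix itself. Let $\varepsilon=(4\sigma^2)^{1/5}$. If $\varepsilon\ge1$, the claim follows from $\mathbb EF\le\lambda_{\min}(A)+1\le\Lambda(A)+1$. We therefore assume that $\varepsilon<1$, which implies $2\sigma\le\varepsilon$. Define

$$
R=\big(M-(F-\varepsilon)I\big)^{-1},\qquad Y=(\mathbb ER)^{-1}.
$$

The random shift ensures that $0\prec R\preceq\varepsilon^{-1}I$ for every sample.

Let $R^y$ be the value of $R$ after $y$ is added to $\mathcal P$, and let $\tilde R^y=(R^{-1}+yy^\top)^{-1}\preceq R$. The matrices $R^y$ and $\tilde R^y$ commute. With $q_y=y^\top Ry$, we have

$$
R^y=\tilde R^y+\Delta_y\tilde R^yR^y,\qquad 
\tilde R^y=R-\frac{Ryy^\top R}{1+q_y},\qquad 
\tilde R^yy=\frac{Ry}{1+q_y}. \tag{12}
$$

We first show that $q_y$ is concentrated. By (12), $D_xq_y$ is the sum of a term in $[-(x^\top Ry)^2,0]$ and a term in $[0,\Delta_xq_y/\varepsilon]$. Since $\|Ry\|^2\le q_y/\varepsilon$,

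$$
\operatorname{Var}q_y\le\mathbb E\big[\sigma^2\|Ry\|^4+\sigma^2q_y^2/\varepsilon^2\big]\le\frac{2\sigma^2}{\varepsilon^2}\big((\mathbb Eq_y)^2+\operatorname{Var}q_y\big).
$$

As $2\sigma^2/\varepsilon^2\le1/2$, this yields $\operatorname{Var}q_y\le4\sigma^2(\mathbb Eq_y)^2/\varepsilon^2$. Because $\mathbb Eq_y=y^\top Y^{-1}y$, the variable $\zeta_y=(1+q_y)^{-1}-\psi_y(Y)$ satisfies

$$
(\mathbb E\zeta_y^2)^{1/2}\le\frac{(\operatorname{Var}q_y)^{1/2}}{1+\mathbb Eq_y}\le\frac{2\sigma}\varepsilon . \tag{13}
$$

Next, take expectations in $I=R(M-FI+\varepsilon I)$. The Mecke formula gives

$$
I=Y^{-1}(A+\varepsilon I)-\mathbb E[FR]+\int\mathbb E[R^y]\,yy^\top d\nu .
$$

Fix a unit vector $v$, and put $w=Yv$ and $m=v^\top Yv$. Multiplying by $w^\top$ on the left and $v$ on the right, and using (12), we obtain

$$
v^\top(A+H(Y)-Y)v=\mathbb EF-\varepsilon+T_1-T_2-T_3,
$$

where

$$
\begin{aligned}
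T_1&=\mathbb E\big[(F-\mathbb EF)\,w^\top Rv\big],\\
T_2&=\int\mathbb E\big[\zeta_y\,w^\top Ry\big]\langle y,v\rangle\,d\nu,\\
T_3&=\int\mathbb E\big[\Delta_y\,w^\top\tilde R^yR^yy\big]\langle y,v\rangle\,d\nu .
\end{aligned}
$$

Note that $\mathbb E\,w^\top Rw=m$, so $\mathbb E\|Rw\|^2\le m/\varepsilon$. We bound each term by Cauchy–Schwarz.

* The variance bound gives $|T_1|\le\sigma\varepsilon^{-1/2}\sqrt m$.
* Inequality (13) and $\Pi\preceq I$ give $|T_2|\le2\sigma\varepsilon^{-3/2}\sqrt m$.
* Commutativity and $y^\top\tilde R^yy\le1$ give $|w^\top\tilde R^yR^yy|\le\varepsilon^{-1}(w^\top Rw)^{1/2}$. Also $\int\Delta_y|\langle y,v\rangle|\,d\nu\le\sigma$. Hence $|T_3|\le\sigma\varepsilon^{-1}\sqrt m$.

The three terms total at most $4\sigma\varepsilon^{-3/2}\sqrt m$. To remove the dependence on $m$, let $Y'=(1-\varepsilon)Y$. By (5),

$$
v^\top(A+H(Y')-Y')v\ \ge\ \mathbb EF-2\varepsilon+\varepsilon m-4\sigma\varepsilon^{-3/2}\sqrt m\ \ge\ \mathbb EF-2\varepsilon-\frac{4\sigma^2}{\varepsilon^4}.
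$$

The right side equals $\mathbb EF-3\varepsilon$, and $3\varepsilon\le4\sigma^{2/5}$. Since $v$ was arbitrary, (11) follows.

**Concentration Bound**

Consider the lower bound in Theorem 1. Under sampling with replacement, $\mathbb E\operatorname{tr}e^{-\theta(A+\cdots)}$ decreases as terms are added to the sum. The Poisson sample has at most $l$ points with probability at least $1/2$. Hence

$$
\mathbb E\operatorname{tr}e^{-\theta(A+\hat\Pi)}\le2\,\mathbb E\operatorname{tr}e^{-\theta M}.
$$

By Hoeffding's comparison, the same holds without replacement. Markov's inequality and (7), with $\theta=t/\sigma^2$, give

$$
\Pr\big[\lambda_{\min}(A+\hat\Pi)\le\Lambda(A)-t\big]\le2r\,e^{-t^2/(2\sigma^2)} .
$$

The choice $t=\eta_-$ proves the lower bound.

For the upper bound, let $\vartheta=1$ with replacement and $\vartheta=-\frac nl\log(1-\frac ln)$ without replacement. In both cases $\vartheta\le1+\chi$ and $\vartheta\le2\log2$. Let $M'$ be the Poisson matrix with intensity $\vartheta\nu$, and let $F'=\lambda_{\min}(M')$.

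With replacement, the number of Poisson points has median $l$. Without replacement, the number of distinct indices is binomial with mean $l$, and given that number the set of indices is uniform. In both cases, monotonicity of $\lambda_{\min}$ gives

$$
\Pr[\lambda_{\min}(A+\hat\Pi)>t]\le2\Pr[F'>t].
$$

We apply (11) to $M'/\vartheta$, whose parameters are $A/\vartheta$, $\Pi$ and $\sigma^2/\vartheta$. This gives $\operatorname{Var}F'\le\vartheta\sigma^2$ and

$$
\mathbb EF'\le\sup_{Y\succ0}\lambda_{\min}(A+\vartheta H(Y)-Y)+4\vartheta^{4/5}\sigma^{2/5}\le\Lambda(A)+\chi+6\sigma^{2/5}.
$$

Since $2\vartheta\le3$, Chebyshev's inequality completes the proof of Theorem 1. ∎

### 4.3 Bound for Nyström Method

We now return to the vectors (2) and state the main result.

**Theorem 2.** *Let $G$ be SPSD, let $0<\lambda\le\|G\|$, and sample $l$ columns by either scheme of Section 3.1. With $e^*$ as in Section 3.3 and $\eta_\pm$ as in (4), with probability at least $1-2\delta$,*

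$$
-3\eta_-\ \le\ \frac\lambda{\|G-\tilde G_\lambda\|}-\frac\lambda{e^*}\ \le\ 3\eta_+ .
$$

*Consequently, consider a delocalized sequence of instances with $e^*=O(\lambda)$, and with $l=o(n)$ if sampling is without replacement. Then*

$$
\|G-\tilde G_\lambda\|/e^*\to1\quad\text{in probability.}
$$

By Section 3.3, the condition $e^*=O(\lambda)$ holds whenever $l\ge(1+c)N$ for a fixed $c>0$.

*Proof.* Let $A_t=(I-\Pi)-t\Pi$. Conjugating (1) and (3) by $(\Sigma+\lambda I)^{-1/2}$ gives

$$
\alpha=\max\{t:A_t+\hat\Pi\succeq0\},\qquad 
\alpha^*=\sup\{t:A_t+H(Y)-Y\succeq0\text{ for some }Y\succ0\}.
$$

Recall that $0<\alpha^*\le2$.

By continuity, $\Lambda(A_{\alpha^*})\ge0$. Theorem 1 shows that $A_{\alpha^*}+\hat\Pi\succeq-\eta_-I$ with probability at least $1-\delta$. Writing $I=(I-\Pi)+\Pi$, we deduce that

$$
(1+\eta_-)(I-\Pi+\hat\Pi)\succeq(\alpha^*-\eta_-)\Pi .
$$

Hence $\alpha\ge(\alpha^*-\eta_-)/(1+\eta_-)\ge\alpha^*-3\eta_-$.

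For the other direction, let $t>\alpha^*+3\eta_+$, and choose $\eta>\eta_+$ with $t>\alpha^*+3\eta$. Suppose that some $Y$ satisfies $A_t+H(Y)-Y\succeq-\eta I$. Divide by $1+\eta$ and put $Y'=Y/(1+\eta)$. By (5),

$$
I-\Pi+H(Y')-Y'\succeq\frac{t-\eta}{1+\eta}\,\Pi .
$$

This gives $t\le\alpha^*+\eta(1+\alpha^*)\le\alpha^*+3\eta$, a contradiction. Therefore $\Lambda(A_t)\le-\eta<-\eta_+$, and Theorem 1 gives $\Pr[\alpha\ge t]\le\delta$. We then let $t$ decrease to $\alpha^*+3\eta_+$.

For the last assertion, take $\delta=1/\log n$. Then $\eta_\pm\to0$, while $\alpha^*$ is bounded away from zero. ∎

The next two corollaries concern the unregularized approximation $\tilde G$.

**Corollary 2.** *Fix $\lambda\ge0$, use either scheme, and let $\beta=(\sqrt{N/l}+\sqrt{\eta_-})^2$. If $\beta<1$, then with probability at least $1-\delta$,*

$$
\|G-\tilde G\|\le\frac{\beta}{1-\beta}\,\lambda .
$$

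*Proof.* For $\gamma>0$, the choice $Y=\frac N{\gamma l}I$ gives $H(Y)\succeq\Pi/(1+\gamma)$. Theorem 1, with $A=-\Pi/(1+\gamma)$, shows that with probability at least $1-\delta$,

$$
\hat\Pi\succeq\frac\Pi{1+\gamma}-\Big(\frac N{\gamma l}+\eta_-\Big)I . \tag{14}
$$

Suppose that $e=\|G-\tilde G\|>0$. Then $e=f^\top\Sigma f$ for a unit vector $f$ orthogonal to all sampled $x_i$. The vector $u=(\Sigma+\lambda I)^{1/2}f$ satisfies $\|u\|^2=e+\lambda$, $u^\top\Pi u=e$ and $u^\top\hat\Pi u=0$. Thus (14) gives

$$
\frac e{e+\lambda}\le(1+\gamma)\Big(\frac N{\gamma l}+\eta_-\Big).
$$

The right side equals $\beta$ for $\gamma=\sqrt{N/(l\eta_-)}$. ∎

**Corollary 3.** *Let $G=G_0+gI$, where $G_0$ is SPSD and $g>0$, and sample uniformly without replacement. Let $\lambda=gn/l$, and let $E$ be the error matrix of the regularized method applied to $G_0$ with the same indices. Then*

$$
\|E\|\le\|G-\tilde G\|\le\|E\|+g .
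$$

*If $G_0$ and $\lambda$ satisfy all the hypotheses of the last assertion of Theorem 2, then $\|G-\tilde G\|/e^*\to1$ in probability, where $e^*$ is computed from $G_0$.*

*Proof.* Let $S$ be the sampled set. The matrix $G-\tilde G$ vanishes outside the block $S^c\times S^c$, where it equals $E_{S^cS^c}+gI$. Moreover $E\succeq0$ and $E_{SS}\preceq gI$. Hence

$$
\|E_{S^cS^c}\|\le\|E\|\le\|E_{S^cS^c}\|+g ,
$$

which proves the inequalities. Finally, $e^*\ge\lambda/2$ gives $g/e^*\le2l/n\to0$. ∎

### 4.4 Analysis of Bound

**Comparison with Gaussian sketching.** For a Gaussian sketch of size $l$, the escape theorem of Gordon (1988) gives the bound of Corollary 2 with $\beta=\operatorname{tr}P/l$, up to lower-order terms. If $p_i\propto P_{ii}$, then $N=\operatorname{tr}P$, and delocalization makes $\eta_-$ vanish. The two guarantees then coincide. For the RBF matrices of Proposition 1(b), this distribution is the uniform one.

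Taking $\lambda=0$ shows that $(1+o(1))k$ columns drawn by leverage scores recover a delocalized matrix of rank $k$ exactly. No method can do so with fewer than $k$ columns.

**Comparison of distributions.** Let $P_0$ be a projection of rank $k$ with constant diagonal, and let $G=\operatorname{diag}(sP_0,P_0)$ with $s\ge1$. Each of the three distributions in Section 3.1 is constant on each block. Let $l_1$ and $l_2$ be the expected numbers of columns drawn from the two blocks.

Replacing $Y$ by its block-diagonal part preserves feasibility in (3). The computation in Corollary 1 therefore gives

$$
\alpha^*=\min\Big\{\frac\lambda s+\big(1-\sqrt{k/l_1}\big)_+^2,\ \ \lambda+\big(1-\sqrt{k/l_2}\big)_+^2\Big\}.
$$

Uniform, diagonal and column-norm sampling have $l_2=l/2$, $l/(1+s)$ and $l/(1+s^2)$, respectively. As $\lambda\to0$, the numbers of columns that they need for a given predicted accuracy in $(0,1)$ are in the ratio

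$$
2\ :\ (1+s)\ :\ (1+s^2).
$$

For delocalized instances, Theorem 2 turns this into a comparison of actual errors. Uniform sampling comes first, as in the experiments of Kumar et al. (2009). The ordering is not universal: blocks of equal size and scale but unequal rank favor diagonal sampling.

**Effect of replacement.** The prediction (3) is the same with and without replacement. For delocalized instances with $\lambda\le\|G\|$, the gain in $\alpha$ from sampling without replacement is therefore at most $3l/n+o(1)$, with probability tending to one.

**Sharpness.** The constant $2$ in $\eta_-$ cannot be reduced. Let $z$ be uniform on $\sqrt r$ times the coordinate vectors, so that $\kappa=r$, and let $l=r^2$. Then $\Lambda(0)=1-O(\sqrt{r/l})$, while the smallest multinomial count gives

$$
\lambda_{\min}(\hat\Pi)=1-(1+o(1))\sqrt{2r\log r/l}.
$$

Nor can $\kappa\log r=o(l)$ be relaxed to $\kappa\log r=O(l)$ in Theorem 1. Split the coordinates into blocks of size $b\sim\frac18\log r$. Let $z$ be $\sqrt{r/b}$ times a random sign vector on a random block, and let $l=4r$. Then $\kappa\le3r/b$, so $\kappa\log r=O(l)$, and Corollary 1 gives $\Lambda(0)=1/4$. With probability tending to one, however, some block is never sampled, and then $\lambda_{\min}(\hat\Pi)=0$.

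## 5 Conclusion

For delocalized matrices, and at error levels comparable to the ridge, one semidefinite program gives the spectral error of the regularized Nyström method under every fixed sampling distribution. Sampling methods can therefore be compared by their actual errors. The underlying estimate attaches the logarithm of the dimension to the fourth moment alone, and so applies when the number of samples is proportional to the dimension.

The two-sided results do not cover the rank-truncated approximation $CW_k^+C^\top$, the Frobenius norm, or the unregularized method outside Corollary 3. We also do not expect the exponent $1/5$ in (4) to be optimal.
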